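# All Else Being Equal: Learning Halfspace Concepts without Labels from a Monotonic Feature with Generalized Linear Dependence

Claude

*Autonomous unpublished manuscript*

## Abstract

Can one monotonic feature replace hand labels when it is correlated with the other features inside each class? Downey and Etzioni proved that it can replace them under conditional independence. We let the feature depend on all the others through a generalized linear model, with a known link and unknown, class-specific weights. Its class is assumed to raise it when the other features are held fixed.

For a fixed number of classes defined by a fixed number of halfspaces, we learn that class from unlabeled data in quasi-polynomial time. The distribution must have little mass near the separating hyperplanes and satisfy a coverage condition. Both conditions hold for every slightly perturbed bounded distribution in which the class is not too rare. The main step is a distribution-free algorithm for regression with hidden regime boundaries, with error weighted by distance to those boundaries. For two classes and a polynomial-size parameter $N$, both algorithms take time $N^{O(\log N)}$. Among statistical query algorithms that handle general links, this is optimal for the regression problem, and polynomial time is impossible for the classification problem.

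## 1 Introduction

What must a learner know about a keyword in order to do without labels? Downey and Etzioni [14] proposed that it need only know a direction: the keyword and the class rise together, all else being equal. They called such a keyword a *monotonic feature* (MF). Their learning theorem builds on Blum and Mitchell [7] and adds an assumption that they describe as an idealization. The MF must be independent of the non-monotonic features given the class.

Words rarely behave this way. "Giants" is evidence that a document concerns New York, but it also follows "football" and "beanstalk" in documents about other places. Conditional independence sets all these effects to zero. When they are present, the keyword stops being a noisy copy of the label.

For example, let $x$ be uniform in the unit disc, let class 1 be $\{x_1>0\}$, and let a binary feature $s$ satisfy

$$E[s\mid x]=\tfrac12+\tfrac1{100}\mathbf 1[x_1>0]-\tfrac14(x_1+x_2).$$

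Class 1 raises $s$, all else being equal. Yet $s$ is less frequent in class 1 than outside it, and no threshold on $E[s\mid x]$ recovers the class. The class appears only as a jump in the regression function. This paper shows how to find such jumps in high dimension.

### 1.1 Contribution

Throughout, the classes are determined by a fixed number of halfspaces. We prove three results.

1. An MF with generalized linear dependence on the other features, through a known link, suffices to learn its class without labels in quasi-polynomial time, under margin and coverage conditions.
2. A bounded response that follows an unknown monotone Lipschitz single-index model in each class can be regressed in quasi-polynomial time, away from the separating hyperplanes, under every distribution on the unit ball. The best general margin-based bound that we know from earlier methods is exponential in the inverse margin.
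3. For statistical query (SQ) algorithms and general links, the first result cannot be made polynomial, and the second has the optimal exponent for two classes.

Section 2 defines the model. Section 3 states the theorems and compares them with earlier work. Section 4 gives the algorithms and the main proofs.

## 2 Formal Framework

Fix integers $k\ge2$ and $t\ge1$. Constants in $O(\cdot)$ may depend on them. For an affine function $\ell(x)=w\cdot x+\theta$, put $\|\ell\|=\|w\|_2+|\theta|$.

An example has three parts:

- a vector $x$ in the unit ball of $\mathbb R^d$;
- a distinguished feature $s\in[0,1]$, which may be a single bit;
- a class $y=G(\operatorname{sgn}p_1(x),\dots,\operatorname{sgn}p_t(x))\in[k]$, where $G$ and the affine functions $p_i$ are unknown and $\|p_i\|\le1$.

A halfspace has $k=2$ and $t=1$. A $k$-class linear classifier has $t=\binom k2$. The learner sees i.i.d. pairs $(x,s)$ and never sees $y$. Running times count real arithmetic operations. Write

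$$f(x)=E[s\mid x],\qquad P(x)=p_1(x)\cdots p_t(x).$$

**Definition 1** *For $\Lambda\ge1$, the feature $s$ is **$\Lambda$-regular** if $f(x)=u_y(\ell_y(x))$ almost surely. Here each $\ell_j$ is affine with $\|\ell_j\|\le1$, and each link $u_j:\mathbb R\to\mathbb R$ is nondecreasing and $\Lambda$-Lipschitz.*

**Definition 2** *A $\Lambda$-regular feature is a **dependent monotonic feature (DMF)** for class 1, with gap $a>0$, if:*

- *all the $u_j$ equal one known link $u$, whose difference quotients lie in $[1/\Lambda,\Lambda]$;*
- *$\ell_1(x)\ge\ell_j(x)+a$ almost surely, for every $j\ne1$.*

The second condition expresses "all else being equal." Conditional independence gives constant $\ell_j$. The identity link is allowed, and so is the logistic link on a bounded range of logits, extended linearly outside that range. Beyond boundedness, only the conditional mean of $s$ is constrained.

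To distinguish the effect of the class from the effects of other features, the class must contain some variety.

**Definition 3** *Class 1 **$\sigma$-covers** a set $\mathcal X_0$ if every polynomial $q$ of degree at most $k$ satisfies*

$$E\big[q(x)^2\,\mathbf 1[y=1]\big]\ge\sigma\,E\big[q(x)^2\,\mathbf 1[x\in\mathcal X_0]\big].$$

This definition permits discrete features, since identities that hold on all the data do not affect it.

Some such condition is necessary, and degree one would not suffice for $k=2$. Let $x=\xi/\sqrt3$ with $\xi$ uniform on $\{\pm1\}^3$. Consider the concepts

$$c=\mathbf 1[\xi_1+\xi_2+\xi_3>0],\qquad c'=\mathbf 1[-\xi_1-\xi_2+\xi_3>0].$$

Each has four affinely independent positive points, and they disagree with probability $1/2$. Nevertheless,

$$\tfrac12+\tfrac18c=\tfrac12+\tfrac18c'+\tfrac1{16}(\xi_1+\xi_2).$$

A bit with this conditional mean is a DMF for both concepts.

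## 3 Theory of Dependent Monotonic Features

The main theorem says that a DMF can replace all labels.

**Theorem 4** *There is a constant $C=C(k)$ with the following property. Let $a,\sigma,\gamma,\varepsilon\in(0,1/2]$ and $\Lambda\ge1$ be given, and put $N=d\Lambda/(a\sigma\gamma\varepsilon)$. Suppose that $s$ is a $\Lambda$-regular DMF for class 1 with gap $a$, that class 1 $\sigma$-covers an unknown set $\mathcal X_0$, and that*

$$\Pr\big[\min_i|p_i(x)|<\gamma\big]\le\Big(\frac{a\sigma\varepsilon}{d\Lambda}\Big)^C.\tag{1}$$

*Then an algorithm using only unlabeled examples finds, with probability at least $9/10$, a classifier $h$ with*

$$\Pr\big[h(x)\ne\mathbf 1[y=1]\big]\le\varepsilon+\Pr[x\notin\mathcal X_0].$$

*Its time and sample size are $\exp\big(O((\log N)^{2^{k-1}})\big)$. For two classes this is $N^{O(\log N)}$.*

If the hypotheses hold for every class, each with its own DMF, then $k$ applications learn the whole classifier.

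The proof first learns $f$. This step needs no gap, no coverage, no margin and no knowledge of the links.

**Theorem 5** *Let $s$ be $\Lambda$-regular and let $0<\varepsilon\le1/2$. For every distribution of $x$ on the unit ball, an algorithm finds, with probability at least $19/20$, a function $g$ with values in $[0,1]$ such that*

$$E\big[P(x)^2\,(g(x)-f(x))^2\big]\le\varepsilon.$$

*Its running time is $d\cdot\exp\big(O((\log(\Lambda/\varepsilon))^{2^{k-1}})\big)$.*

A little randomness in the features supplies both distributional hypotheses of Theorem 4.

**Corollary 6** *Let $x=x_0+\xi$ lie in the unit ball, where $x_0$ has any distribution and $\xi$ is independent and uniform on $[-\zeta,\zeta]^d$. Suppose that, with respect to $x$, the feature $s$ is a $\Lambda$-regular DMF with gap $a$ for a class of probability at least $\pi_1$. Then that class is learnable to error $\varepsilon$ without labels, within the bound of Theorem 4 with $N=d\Lambda/(a\pi_1\zeta\varepsilon)$.*

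**Proof.** Let $q$ have degree at most $k$ and maximum absolute value 1 on the unit ball. Condition on $x_0$, and expand $q$ in the orthonormal Legendre basis of the cube centered there. There are at most $(d+1)^k$ basis functions, each $O(\zeta^{-k})$ on the ball. So the conditional $L^2$ norm of $q$ is $\Omega((\zeta/d)^k)$.

The Carbery–Wright inequality [8] states that $\Pr[|q|\le\alpha\|q\|_2]=O(\alpha^{1/k})$ under any log-concave distribution. Averaging over $x_0$ gives

$$\Pr[|q(x)|\le\beta]=O\big((d/\zeta)\beta^{1/k}\big).$$

Choose $\beta$ so that this is at most $\pi_1/2$. Then the class covers the whole space with $\sigma=\pi_1\beta^2/2$. Next discard any $p_i$ that is identically zero and rescale the others to norm 1. Applying the same bound to each gives (1) with $1/\gamma$ polynomial in the stated parameters. □

Finally, dependence has a computational price. An SQ algorithm [17] asks for expectations of functions $Q(x,s)\in[-1,1]$, and receives answers accurate to a given tolerance.

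**Theorem 7** *Let $k=2$ and $t=1$, and let $s$ be binary. The following hold even when the links are known.*

*(a) For no constant $c$ does an SQ algorithm solve the problem of Theorem 4 for all admissible links using $d^c$ queries of tolerance $d^{-c}$. This holds with $\Lambda=d$, $a=\sigma=\gamma=\varepsilon=1/d$, coverage of the whole space, no points inside the margin, and $\ell_1-\ell_2$ constant.*

*(b) On some instances of the problem of Theorem 5 with $\Lambda/\varepsilon=d^{O(1)}$, every SQ algorithm needs $d^{\Omega(\log d)}$ queries or tolerance $d^{-\Omega(\log d)}$.*

### 3.1 Relation to Other Approaches

The theorem of [14] applies to every concept class learnable with classification noise, and needs no coverage. Theorem 4 is narrower in those respects. In exchange, it allows dependence strong enough to reverse the correlation between feature and class.

Other work weakens conditional independence to a bound on dependence between views [1, 6], or to an expansion property combined with a reliable initial labeler [3, 28]. Blanchard et al. [5] keep conditional independence and allow random labels. Guarantees for instance-dependent label noise [9, 21] concern cases in which the desired classifier is a threshold of $f$. Our opening example has no second sufficient view, no reliable initial labeler and no such threshold.

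With two classes and identity links, Definition 1 is *threshold* or *change-plane regression*. Standard estimators use nonconvex least squares [24] or mixed integer programming [19]. Polynomial approximation of the boundary, as in [25], is distribution-free but costs time exponential in $1/\gamma$. Recent algorithms for general multi-index models assume log-concave inputs [10].

For noiseless Boolean functions of a fixed number of halfspaces, time $2^{\tilde O(\sqrt d)}$ is possible without a margin [2]. Klivans and Servedio [18] learn intersections of two halfspaces with margin $\gamma$ at cost $(1/\gamma)^{O(\log(1/\gamma))}$. That problem is a special case of Theorem 5, with $u_1$ a ramp and $u_2=0$. We obtain the same dependence on $\gamma$ for noisy real-valued responses.

Several tools are borrowed:

- Lemma 8 is the construction of Newman [23] and of Beigel, Reingold and Spielman [4], also used in [18].
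- The regression algorithm is multicalibration [15], and is related to Kalai's boosting of single-index models [16].
- Describing a union of hyperplanes by one polynomial comes from generalized PCA [27]. Recovering a graph from its inverse moment matrix appears in [20].
- The lower bounds use hidden Gaussian subspaces [11, 12] and threshold degree [22, 26]. Padding with uninformative responses appears in [13].

The main new step is Lemma 9. Sign-representing polynomials require a margin, but a residual $f-v$ has no margin at its zero set, and most of the data may lie there. The other new step uses the inverse moment matrix to ask what value $f$ would have taken in a different class.

## 4 Methods and Proofs

### 4.1 A General Method for Dependent Monotonic Features

Figure 1 shows the regression algorithm. It uses the feature map $\Psi(x)=(2^{-j/2}x^{\otimes j})_{j\ge0}$ of [25]. This map satisfies $\langle\Psi(x),\Psi(x')\rangle=1/(1-x\cdot x'/2)$ and $\|\Psi(x)\|^2\le2$.

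> **FIT**$(\alpha)$
> 1. Let $\Gamma=\{0,1/n,\dots,1\}$ with $n=\lceil16/\alpha^2\rceil$. Set $g\equiv0$.
> 2. For each $v\in\Gamma$, estimate $\mu_v=E[\mathbf 1[g(x)=v](s-v)\Psi(x)]$ by its average $\hat\mu_v$ on a fresh sample.
> 3. If $\sum_v\|\hat\mu_v\|\le3\alpha/4$, output $g$.
> 4. On each set $\{g=v\}$ with $\hat\mu_v\ne0$, add $(\alpha/4)\langle\hat\mu_v/\|\hat\mu_v\|,\Psi(x)\rangle$ to $g$. Round to the nearest point of $\Gamma$ and return to Step 2.

Figure 1: Predicting the feature from the other features.

Figure 2 turns the prediction into a classifier. It uses $\phi(z,x)=3^{-k/2}(1,z,x)^{\otimes k}$, which has dimension $m=(d+2)^k$.

> **LABEL**$(g,\lambda,\tau)$
> 1. Let $\hat F(x)$ be $u^{-1}(g(x))$, clipped to $[-1,1]$.
> 2. Let $\hat\Sigma$ be the average of $\phi\phi^\top$ at $(\hat F(x),x)$ over $\lceil320/\lambda^2\rceil$ fresh examples.
> 3. Put $\hat L(z,x)=\phi(z,x)^\top(\hat\Sigma+\lambda I)^{-1}\phi(z,x)$.
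> 4. Given $x$, let $z$ run upward from $\hat F(x)+a/2$ in steps of $\lambda/k$, while $z\le1$. Set $h(x)=0$ if some $\hat L(z,x)<2\tau$, and $h(x)=1$ otherwise.

Figure 2: An example is rejected when the data support a higher value of its feature.

### 4.2 Polynomials That Detect Error

We work with polynomials whose variables stand for affine functions of norm at most 1. The *cost* of such a polynomial is the sum, over its monomials, of $|\text{coefficient}|\cdot2^{\text{degree}}$. Cost is subadditive and submultiplicative, and it bounds the absolute value on the unit ball.

Expanding a product of $j$ such affine functions writes it as $\langle r,\Psi(x)\rangle$ with $\|r\|\le2^{j/2}$. Hence every polynomial $R$ has the form

$$R(x)=\langle r,\Psi(x)\rangle,\qquad\|r\|\le\operatorname{cost}(R).\tag{2}$$

**Lemma 8** *Fix $n$. For every $\chi:\{\pm1\}^n\to\{\pm1\}$ and $0<\delta\le1/2$, there are an integer $J=O_n(\log(1/\delta))$ and a polynomial $T$ of cost at most $\delta^{-J}$ such that $\chi(\operatorname{sgn}z)\,T(z)\ge1$ whenever all $|z_i|\in[\delta,1]$.*

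**Proof.** Put $L=\lceil\log_2(1/\delta)\rceil$, let $b$ be the least integer with $9^b\ge3n$, and define

$$A(z)=\prod_{j=0}^L(z+2^{-j})^{2b}.$$

For $z\in[\delta,1]$, every ratio $|z-2^{-j}|/(z+2^{-j})$ is at most 1, and one of them is at most $1/3$. So $0\le A(-z)\le9^{-b}A(z)$.

Let $T_0(z)=\sum_{\xi\in\{\pm1\}^n}\chi(\xi)\prod_iA(\xi_iz_i)$ and $D=2bn(L+1)$. The term with $\xi=\operatorname{sgn}z$ has magnitude at least $\delta^D$. The other terms total at most $(1+9^{-b})^n-1<1/2$ times that magnitude. Take $T=2\delta^{-D}T_0$. Its cost is at most $2^{n+1}(3/\delta)^D\le\delta^{-4D}$. □

Now let $s$ be $\Lambda$-regular, fix a level $v\in[0,1]$, and write $\rho=f-v$. Clip each $u_j$ to $[0,1]$ on $[-1,1]$, and continue it with slope 1 outside that interval. This leaves $f$ unchanged and provides $\theta_j\in[-2,2]$ with $u_j(\theta_j)=v$. The affine functions $e_j=(\ell_j-\theta_j)/3$ have norm at most 1, and almost surely

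$$\rho\,e_y\ge0,\qquad|\rho|\le\min(1,\,3\Lambda|e_y|).\tag{3}$$

For $S\subseteq[k]$, put $Z_S=P\prod_{j\in S}e_j$.

The sign of $\rho$ is determined by the signs of the $p_i$ and $e_j$, so Lemma 8 applies wherever none of these is small. Elsewhere its polynomial may be large and have the wrong sign. We suppress it there with a power of $Z_S$. That also suppresses real errors at points where some *other* class has a small $e_j$, and we recover those by induction on $S$.

**Lemma 9** *For every nonempty $S\subseteq[k]$ and $0<\kappa\le1/(6\Lambda)$, there is a polynomial $R_{S,\kappa}$ such that, almost surely,*

$$\rho\,R_{S,\kappa}\ \ge\ |\rho|\,\mathbf 1\big[y\in S,\ |Z_S|\ge\kappa\big]-\kappa.$$

*Its cost is $\exp\big(O((\log(1/\kappa))^{2^{k-|S|+1}})\big)$.*

**Proof.** We use downward induction on $|S|$. Put $\delta=\kappa^2$. Apply Lemma 8 to the variables $p_1,\dots,p_t$ and $e_j$ for $j\in S$. The sign pattern is $\operatorname{sgn}e_y$ when $y=G(\operatorname{sgn}p)$ belongs to $S$, and 1 otherwise. With the resulting $T$ and $J$, define

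$$U=T\cdot(Z_S/\kappa)^{2J+2},\qquad W=\max(1,\operatorname{cost}(U))=\exp\big(O(\log^2(1/\kappa))\big).$$

The polynomial $U$ has two properties.

(i) If $|Z_S|<\delta$, then $|\rho U|\le\delta^{-J}\kappa^{2J+2}=\delta\le\kappa/2$.

(ii) If $|Z_S|\ge\delta$ and $y\in S$, then every factor of $Z_S$ has magnitude at least $\delta$. By (3), $\rho T\ge|\rho|$. Therefore $\rho U\ge|\rho|\,\mathbf 1[|Z_S|\ge\kappa]$.

For $S=[k]$ these cases are exhaustive, and we take $R_{S,\kappa}=U$. Otherwise put $\kappa'=\kappa^4/(kW)$ and

$$R_{S,\kappa}=U+W\sum_{j\notin S}R_{S\cup\{j\},\kappa'}.$$

Since $kW\kappa'\le\kappa/2$, the induction hypothesis gives

$$\rho R_{S,\kappa}\ge\rho U+W|\rho|\,\mathbf 1\big[y\notin S,\ |Z_Se_y|\ge\kappa'\big]-\kappa/2.$$

This proves the claim in cases (i) and (ii). In the remaining case, $y\notin S$ and $|Z_S|\ge\delta$.

- If $|Z_Se_y|\ge\kappa'$, the middle term offsets $\rho U\ge-W|\rho|$.
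- If not, then $|e_y|<\kappa'/\delta\le\kappa^2/W$. By (3), $|\rho U|\le3\Lambda\kappa^2\le\kappa/2$.

In both cases $\rho R_{S,\kappa}\ge-\kappa$, as required. The cost bound follows from $\log(1/\kappa')=O(\log^2(1/\kappa))$. □

**Lemma 10** *For every $v\in[0,1]$ and $0<\varepsilon\le1/2$, there is a polynomial $R_v$ such that, almost surely,*

$$P^2(f-v)^2\le(f-v)R_v+\varepsilon/2.$$

*Its cost is at most $B=\exp\big(O((\log(\Lambda/\varepsilon))^{2^{k-1}})\big)$, uniformly in $v$.*

**Proof.** Put $\kappa=\varepsilon/(12k^2\Lambda^2)$ and

$$R_v=3\Lambda\Big(P^2\sum_je_j+\sum_{|S|=2}R_{S,\kappa}\Big).$$

By (3), $\rho P^2e_y\ge P^2\rho^2/(3\Lambda)$. For $j\ne y$, (3) also gives

$$|\rho P^2e_j|\le|\rho|\,\mathbf 1\big[|Z_{\{y,j\}}|\ge\kappa\big]+3\Lambda\kappa.$$

Lemma 9 with $S=\{y,j\}$ offsets the indicator term. Summing,

$$\rho R_v\ge P^2\rho^2-3\Lambda(3k\Lambda\kappa+k^2\kappa/2)\ge P^2\rho^2-6k^2\Lambda^2\kappa.$$

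The last term equals $\varepsilon/2$. □

### 4.3 Learning the Regression Function

**Proof of Theorem 5.** Take $B\ge1$ from Lemma 10 and run FIT with $\alpha=\varepsilon/(2B)$.

With $n'$ examples in a round, $E\sum_v\|\hat\mu_v-\mu_v\|^2\le2/n'$. By Cauchy–Schwarz, Markov's inequality and a union bound, some $n'=\operatorname{poly}(1/\alpha)$ ensures that, with probability at least $19/20$,

$$\sum_v\|\hat\mu_v-\mu_v\|\le\alpha/4$$

in each of the first $n+1$ rounds. Assume this event.

Write the change made in Step 4, before rounding, as $(\alpha/4)H(x)$. Then $H^2\le2$ and $E[(s-g)H]\ge\alpha/2$. So the change lowers $E(s-g)^2$ by at least $\alpha^2/4-\alpha^2/8=\alpha^2/8$. Rounding amounts to clipping to $[0,1]$, which cannot raise the loss, and then moving by at most $1/(2n)$, which raises it by at most $\alpha^2/16$. The loss starts at no more than 1, so there are at most $n$ updates.

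At termination, $\sum_v\|\mu_v\|\le\alpha$. Write $R_v=\langle r_v,\Psi\rangle$ as in (2), and apply Lemma 10 on each set $\{g=v\}$:

$$E[P^2(f-g)^2]\le\sum_v\langle r_v,\mu_v\rangle+\varepsilon/2\le B\alpha+\varepsilon/2=\varepsilon.$$

Every inner product used by FIT is a sum of kernel values, each computable in time $O(d)$. Running FIT and evaluating $g$ therefore take time $d\cdot\operatorname{poly}(1/\alpha)$. □

### 4.4 Recovering the Class

**Proof of Theorem 4.** Set

$$\tau=\frac{8m}{\sigma\varepsilon},\qquad\lambda=\frac{(a/10)^{2k}}{4\tau},\qquad\eta=\Big(\frac{\lambda}{8k}\Big)^2.$$

Choose $C$ so that the right side of (1) is at most $\eta/(2\Lambda^2)$. Apply Theorem 5 with accuracy $\eta\gamma^{2t}/(2\Lambda^2)=N^{-O(1)}$, and then run LABEL. This takes the stated time.

Outside the event in (1), $P^2\ge\gamma^{2t}$. So $E(g-f)^2\le\eta/\Lambda^2$. Writing $F(x)=\ell_y(x)=u^{-1}(f(x))$, we obtain

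$$E(\hat F-F)^2\le\eta.$$

Let $\Sigma$ be the expectation of $\phi\phi^\top$ at $(F(x),x)$, and put $L=\phi^\top(\Sigma+\lambda I)^{-1}\phi$. For $|z|\le1$, the vector $\phi$ has norm at most 1 and is $k$-Lipschitz in $z$. Replacing $F$ by $\hat F$ therefore changes $\Sigma$ by at most $2k\sqrt\eta=\lambda/4$ in operator norm.

The sampling error in $\hat\Sigma$ has expected squared Frobenius norm at most $\lambda^2/320$. Its norm is thus at most $\lambda/4$ with probability at least $19/20$. On this event $\|\hat\Sigma-\Sigma\|\le\lambda/2$, and so

$$\tfrac23L\le\hat L\le2L.$$

*Values above $\ell_1$ have large $\hat L$.* Write $\prod_j(z-\ell_j(x))=\langle r,\phi(z,x)\rangle$, where $\|r\|^2\le6^k$. This polynomial vanishes at $z=F(x)$, so $r^\top\Sigma r=0$. Cauchy–Schwarz gives $L\ge\langle r,\phi\rangle^2/(\lambda\|r\|^2)$. If $z\ge\ell_1(x)+a/4$, every factor is at least $a/4$. Hence

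$$\hat L(z,x)\ge\frac23\cdot\frac{(a/4)^{2k}}{6^k\lambda}>2\tau.\tag{4}$$

*The value $\ell_1(x)$ usually has small $\hat L$, even outside class 1.* Let $\Sigma_1$ be the expectation of $\mathbf 1[x\in\mathcal X_0]\,\phi\phi^\top$ at $(\ell_1(x),x)$. Every linear function of $\phi(\ell_1(x),x)$ is a polynomial of degree at most $k$ in $x$, and $F=\ell_1$ on class 1. Coverage therefore gives $\sigma\Sigma_1\preceq\Sigma$. Thus

$$E\big[\mathbf 1[x\in\mathcal X_0]\,\hat L(\ell_1(x),x)\big]\le2\operatorname{tr}\big((\Sigma+\lambda I)^{-1}\Sigma_1\big)\le2m/\sigma.$$

By Markov's inequality,

$$\Pr\big[x\in\mathcal X_0,\ \hat L(\ell_1(x),x)>\tau\big]\le\varepsilon/4.\tag{5}$$

*The error.* We have $|\hat F-F|\le a/4$ except with probability $16\eta/a^2\le\varepsilon/4$. Consider a point where this holds.

If $y=1$, every tested $z$ is at least $\ell_1(x)+a/4$. By (4), $h(x)=1$.

If $y\ne1$, then $\ell_1(x)\ge F(x)+a\ge\hat F(x)+a/2$. So some tested $z$ lies within $\lambda/k$ of $\ell_1(x)$. The function $\hat L$ is $(2k/\lambda)$-Lipschitz in $z$. If $x\in\mathcal X_0$ and the event in (5) does not occur, then $\hat L(z,x)\le\tau+2<2\tau$, and $h(x)=0$.

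Adding the exceptional probabilities proves the theorem. □

### 4.5 The Price of Dependence

Both lower bounds hide a planar problem in $\mathbb R^n$. Let $\mathcal N$ denote the standard Gaussian measure. Norms and inner products of functions are taken in $L^2(\mathcal N)$.

Let $\nu$ be a distribution on $\mathbb R^2$, and let $|\rho|\le1/2$ on its support. Call $(\nu,\rho)$ *$M$-hidden* if every polynomial $q$ of degree at most $M$ satisfies

$$\int q\,d\nu=\int q\,d\mathcal N,\qquad\int q\rho\,d\nu=0.\tag{6}$$

Let $V$ be a uniformly random $2\times n$ matrix with orthonormal rows. In the *planted* distribution, $z=VX$ has law $\nu$, the orthogonal part of $X$ is an independent standard Gaussian, and $s$ is a bit with mean $1/2+\rho(z)$. In the *null* distribution, $X$ is standard Gaussian and $s$ is an independent fair bit.

**Lemma 11** *If $\psi:\mathbb R^2\to\mathbb R$ is orthogonal to all polynomials of degree less than $M$, and $|Q|\le1$, then*

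$$E_V\langle Q,\psi\circ V\rangle^2\le(32M/n)^{M/2}\|\psi\|^2.$$

*Consequently, for an $M$-hidden pair, the planted and null expectations of any fixed query differ in mean square by at most $4(32M/n)^{M/2}\|d\nu/d\mathcal N\|^2$.*

**Proof.** Let $\psi_j$ be the normalized Hermite coefficient tensors of $\psi$, and let $V'$ be an independent copy of $V$. Then

$$|\langle\psi\circ V,\psi\circ V'\rangle|=\Big|\sum_{j\ge M}\langle\psi_j,(VV'^\top)^{\otimes j}\psi_j\rangle\Big|\le\|VV'^\top\|^M\|\psi\|^2.$$

Each of the four entries of $VV'^\top$ has $2M$-th moment at most $(2M/n)^M$. So $E\|VV'^\top\|^{2M}\le(32M/n)^M$. The first claim follows by bounding the operator norm of $E_V[(\psi\circ V)\otimes(\psi\circ V)]$ by its Hilbert–Schmidt norm.

The planted density relative to the null is $1+\psi^{(0)}(z)+(2s-1)\psi^{(1)}(z)$, where $\psi^{(0)}=d\nu/d\mathcal N-1$ and $\psi^{(1)}=2\rho\,d\nu/d\mathcal N$. Apply the first claim to both functions. □

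In each proof below, we fix the algorithm's random choices and answer every query with its null expectation. The queries and the output are then independent of $V$. Lemma 11, Markov's inequality and a union bound show that these answers are valid for most $V$.

**Proof of Theorem 7(a).** Fix an integer $M>6c$. The planar construction depends only on $M$.

*A sign pattern.* Let $\chi(p,e)$ be $+1$ on the open positive quadrant and $-1$ on the other three. No nonzero polynomial $q$ has $\chi q\ge0$ everywhere off the axes, by an argument going back to [22]. Indeed, write $q=p^iq'$ with $q'(0,e)\not\equiv0$. Crossing $p=0$ at a generic $e>0$ forces $i$ to be odd. Crossing at a generic $e<0$ forces it to be even.

Let $\mathbf m(p,e)$ be the vector of monomials of degree at most $M$. The vectors $\chi\mathbf m$ lie in no closed halfspace through the origin. So some finite set $\Omega$ of points gives vectors whose nonnegative combinations fill the space. This property survives dilating or translating $\Omega$ together with its signs. It also survives averaging over sufficiently small discs about its points.

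*The bulk.* Any discrepancy in moments of degree at most $M$ can be corrected by a unique signed density on $[-1,1]^2$ that is a polynomial $\beta$ of degree at most $M$. This correction depends linearly on the discrepancy. Let $\beta_0$ be the minimum Gaussian density on that square. Choose $b\ge1$ so large that restricting $\mathcal N$ to $[-b,b]^2$ needs a correction smaller than $\beta_0/2$.

*The classes and the link.* Dilate $\Omega$ until all its coordinates have magnitude at least $b+3$. Choose $\Delta$ to exceed all these magnitudes by $b+3$. For each $(p,e)\in\Omega$, place a small disc, of radius at most 1, at $z=(p+\Delta,\ e-\Delta)$. Let class 1 be $\{z_1>\Delta\}$.

Let $u_*$ equal 0 on $[-b,b]$, equal $1/4$ above $b+1$, equal $-1/4$ below $-b-1$, and be linear in between. For $\eta\ge0$, put

$$u(w)=\tfrac12+u_*(w)+\eta w,\qquad\rho(z)=u\big(z_2+\Delta\mathbf 1[z_1>\Delta]\big)-\tfrac12.$$

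When $\eta=0$, we have $\rho=0$ on $[-b,b]^2$, and $\rho=\chi(p,e)/4$ on the disc for $(p,e)$.

*Matching moments.* Let $\nu$ be the sum of the restricted Gaussian, a correction $\beta$, and uniform measures of masses $\alpha_i$ on the discs. Then (6) is a linear system in $(\alpha,\beta)$.

At $\eta=0$, its second half involves only $\alpha$. By the choice of $\Omega$, that half has full row rank and a strictly positive solution. Scale this solution down until the first half is solved by some $|\beta|<\beta_0$. The whole system has full row rank, and its coefficients are continuous in $\eta$. So for small $\eta>0$ there is still a solution with $\alpha>0$ and $|\beta|<\beta_0$. Fix such an $\eta$, small enough that $|\rho|\le1/2$ on the support. We now have an $M$-hidden pair with bounded density and compact support.

*The parameters.* Take $n=d$ large. Condition the orthogonal part of $X$ to have norm at most $2\sqrt d$, which changes expectations of queries by $e^{-\Omega(d)}$. Put $x=X/(3\sqrt d)$ and

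$$p_1=\frac{z_1-\Delta}{4\sqrt d},\qquad\ell_1=\frac{z_2+\Delta}{4\sqrt d},\qquad\ell_2=\frac{z_2}{4\sqrt d}.$$

These have norm at most 1. The gap and the margin exceed $1/d$, and the link $u(4\sqrt d\,\cdot)$ has slopes in $[1/d,d]$.

Class 1 contains a disc of positive mass. By equivalence of norms on planar quadratics, it $\sigma_0$-covers the plane for a constant $\sigma_0>0$. Conditioning on the independent orthogonal part of $X$ gives the same coverage in $\mathbb R^d$.

*The algorithm fails.* The null answers are valid except with probability $O(d^{3c-M/2})=o(1)$. Now apply the first part of Lemma 11, with $M=1$, to the output $h$ and each class-conditional density ratio minus 1. With probability $1-o(1)$, the values $\Pr[h=1\mid y=1]$ and $\Pr[h=1\mid y=2]$ differ by $o(1)$. Both classes have constant probability, so the error is bounded below by a positive constant and exceeds $1/d$. □

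**Proof of Theorem 7(b).** Let $n$ be large and odd. Sherstov [26] proved that every polynomial sign-representing the conjunction of two majorities on disjoint sets of $n$ bits has degree $\Omega(\log n)$. By Gordan's theorem of the alternative, there is therefore a distribution on $\{-n,-n+2,\dots,n\}^2$ under which $\chi$ is orthogonal to all polynomials of degree at most $M=\lfloor c_0\log n\rfloor$. Here $c_0>0$ is a small constant.

Add independent uniform noise from $[-1/2,1/2]^2$ and scale by $n^{-4}$. Both operations preserve the signs and the orthogonality. The resulting distribution $\nu_1$ has density at most $n^8$, and its coordinates have magnitudes in $[n^{-4}/2,\,2n^{-3}]$.

Remove from $\mathcal N$ the disc $\|z\|<2/n$, whose mass is $\omega=\Theta(n^{-2})$, and insert $\omega\nu_1$. Restore the moments of degree at most $M$ with a polynomial correction on $[1,2]^2$. The orthonormal Legendre polynomials of that square, up to degree $M$, are bounded by $2^{O(M)}$ on $[-2,2]^2$. The correction is thus at most $\omega2^{O(M)}=o(1)$ for small $c_0$. We obtain a distribution $\nu$ with $\|d\nu/d\mathcal N\|=n^{O(1)}$.

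Put $\rho=\chi/2$ on the support of $\nu_1$, and $\rho=0$ elsewhere. Then $(\nu,\rho)$ is $M$-hidden.

Let class 1 be $\{z_1-n\|z\|^2>0\}$. On the support of $\nu_1$, this polynomial has the sign of $z_1$ and magnitude at least $n^{-4}/4$. On the rest of the support of $\nu$, it is at most $-2/n$. Consequently:

- In class 1, $f=\mathbf 1[z_2>0]$.
- In class 2, $f=0$ on the support of $\nu_1$, and $f=1/2$ where $\|z\|\ge2/n$.

On the support of $\nu$, these agree with nondecreasing $n^{O(1)}$-Lipschitz functions of $z_2$ and of $\|z\|^2$, respectively.

Condition on $\|X\|\le2\sqrt n$, which again has an exponentially small effect, and take $x=(X,X\otimes X)/(6n)$. Then $d=n+n^2$, and the three polynomials above are linear in $x$. The feature is $n^{O(1)}$-regular, and $|P|\ge\gamma$ for some $\gamma=n^{-O(1)}$.

Set $\varepsilon=\gamma^2\omega/100$. A successful output has $E(g-f)^2\le\omega/100$. Since $E\rho^2=(1+o(1))\omega/4$, Cauchy–Schwarz gives

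$$E[(g-\tfrac12)(s-\tfrac12)]=E\rho^2+E[(g-f)\rho]\ge\omega/6.$$

The null expectation of this function is zero. Treat it as one more query. By Lemma 11, if the algorithm makes at most $n^{M/10}$ queries of tolerance $n^{-M/10}$, then with probability $1-o(1)$ all null answers are valid, including the last. The output is then unsuccessful. □

## 5 Conclusions

For concepts defined by a fixed number of halfspaces, a monotonic feature can replace labels without conditional independence. It suffices that its dependence on the other features is generalized linear with a known link, and that the margin and coverage conditions hold. The running time is quasi-polynomial, and SQ algorithms cannot make it polynomial for general links.

Three questions remain. The link in Theorem 7(a) is nearly flat on an interval, so polynomial time may still be possible for the identity or logistic link. The exact exponent is established only for two-class regression. Finally, our exponent grows rapidly with $k$, so the bounds give no practical guarantee for a task with twenty classes.
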